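\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{corollary}{Corollary}[section]
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
  \item[({\bf A\arabic{hypA}})]}{\end{itemize}}

\title{The Worst Markov Kernels for Sequential Monte Carlo Normalizing Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential Monte Carlo (SMC) estimate of a ratio of normalizing constants is unbiased for every choice of invariant Markov kernels. This article asks how large its variance can be, and which kernels make it largest. For any targets and any particle numbers, every integer moment is bounded by that of an explicit one-dimensional sampler whose particles never move. The bound is attained when the weights have continuous laws, and for the variance it has a closed form. For tempering it says that Markov chain moves can never increase the variance or any higher integer moment. This is false for moments of order strictly between one and two. Exact worst cases are also found under minorization and under hypercontractivity. As an application, multilevel SMC has the canonical multilevel cost for arbitrary invariant kernels and unbounded weights, under an integrability condition with sharp exponents.
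\end{abstract}

\section{Introduction}

Ratios of normalizing constants are needed for Bayesian model comparison, and unbiased estimates of them drive pseudo-marginal algorithms. Let $(E,\mathcal E)$ be a measurable space with a $\sigma$-finite measure $du$, and let
$$
\eta_p(du)=\frac{\kappa_p(u)}{Z_p}\,du,\qquad 0\le p\le L,
$$
be probability measures, where $\kappa_p:E\to(0,\infty)$. We call $(\eta_0,\dots,\eta_L)$ a \emph{hierarchy}. The index may be a discretization level, as in multilevel methods \cite{beskos,giles}, or may label an inverse temperature. An SMC sampler \cite{ddj} estimates $Z_L/Z_0$ by reweighting and resampling $N_p$ particles at level $p$, and moving them with Markov chain Monte Carlo (MCMC) kernels.

Del Moral, Jasra, Law and Zhou \cite{djlz} study this estimate in the multilevel setting. They assume that the $\kappa_p$ are bounded above and below, that the kernels mix uniformly, and that $N_p>cL$. Their bound on the relative variance has the leading term
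\begin{equation}\label{eq:source}
C\sum_{p=0}^{L-1}\frac1{N_p}\Big(\sum_{q=p}^{L-1}\Big\|\frac{d\eta_{q+1}}{d\eta_q}-1\Big\|_\infty\Big)^2 .
\end{equation}
Although mixing is assumed, the fluctuations in \eqref{eq:source} are added before they are squared. This is how they would combine if the weights were perfectly correlated and the particles never moved. Is that literally the worst case? More precisely, for given targets and particle numbers, what is the largest variance that invariant kernels can produce?

The existing non-asymptotic theory gives sufficient conditions for a small error. It uses strong mixing \cite{cdg}, drift and minorization \cite{whiteley}, functional inequalities with bounded weights \cite{em,schweizer}, or mixing times and spectral gaps \cite{lcv,mms}. Exact formulae are available in idealized models \cite{dc,syed}, and \cite{knots} orders asymptotic variances under certain transformations of a Feynman--Kac model. To our knowledge the extremal problem has not been considered.

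In this article we solve it, for all particle numbers and all integer moments at once. For tempering, the answer for the relative estimate $W$ is
\begin{equation}\label{eq:intro}
\max_{\text{invariant kernels}}\Var(W)=\sum_{p=0}^{L-1}\frac{\chi^2(\eta_L|\eta_p)}{N_p}\prod_{q<p}\Big(1-\frac1{N_q}\Big),
\end{equation}
and the maximum is attained by not moving. For a general hierarchy, moves can do harm. The worst kernels are then those that preserve the rank of a particle's weight from one level to the next, and $\chi^2(\eta_L|\eta_p)$ is replaced by a quantity computed from the laws of the individual weights. We also identify the worst sampler under two kinds of mixing assumption. One consequence is a version of \eqref{eq:source} with an explicit constant and none of its three hypotheses.

The proofs combine known tools. Moments of particle estimates are expanded over partitions, as in \cite{cdg,dpr,lw}. Products of functions are compared by an inequality of Hardy--Littlewood and Fan--Lorentz type \cite{fl}. The composition of testing curves in Section \ref{sec:rearr} is the one used for group privacy in \cite{drs}, and its R\'enyi counterpart appears in \cite{bs}. The new step is to find orders on functions that survive reweighting, mutation and the coalescence of particles, and so pass to the whole interacting system.

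Section \ref{sec:est} describes the estimator and the rearranged hierarchy. Section \ref{sec:theory} states the results and Section \ref{sec:ex} gives two examples. The theorems are proved in the appendices.

\section{Estimation}\label{sec:est}

\subsection{Notations}

All functions are measurable. Non-negative functions may take the value $\infty$, and $0\cdot\infty=0$. For a measure $\mu$ and a kernel $M$ we write $\mu(f)=\int f\,d\mu$ and $Mf(u)=\int f(v)M(u,dv)$. The $L^r(\eta_p)$ norm is $\|\cdot\|_{r,p}$, and $\chi^2(\mu'|\mu)=\mu((d\mu'/d\mu)^2)-1$.

A \emph{test} is a function with values in $[0,1]$. Let $\mu$ be a probability measure and $f\ge0$. We denote by $f^\downarrow$ the non-increasing right-continuous function on $(0,1)$ whose law under Lebesgue measure is the law of $f$ under $\mu$. For $a\in[0,1]$, set
\begin{equation}\label{eq:K}
K_\mu(f,a)=\int_0^af^\downarrow(s)\,ds=\int_0^\infty\min\{a,\mu(f>x)\}\,dx=\sup_{\psi:\,\mu(\psi)\le a}\mu(\psi f).
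\end{equation}
The supremum is over tests, and the last equality is the Neyman--Pearson lemma.

\subsection{Algorithm}

Let $G_p=\kappa_{p+1}/\kappa_p$ and $g_p=G_p/\eta_p(G_p)=d\eta_{p+1}/d\eta_p$. A \emph{sampler} is a hierarchy together with Markov kernels $M_1,\dots,M_{L-1}$ such that $\eta_pM_p=\eta_p$. The integers $N_0,\dots,N_{L-1}\ge1$ are arbitrary throughout.

The particles $U_0^1,\dots,U_0^{N_0}$ are i.i.d.\ from $\eta_0$. Write $\eta_p^N$ for the empirical measure at level $p$, and $\mathscr F_p$ for the history up to that level. Given $\mathscr F_{p-1}$, the particles $U_p^1,\dots,U_p^{N_p}$ are i.i.d.\ with law
$$
f\mapsto\eta_{p-1}^N(G_{p-1}M_pf)/\eta_{p-1}^N(G_{p-1}).
$$
This is multinomial resampling followed by an MCMC move, as in \cite{djlz}.

\subsection{Normalizing Constant}

The standard estimate of $Z_L/Z_0$ is $\prod_{p<L}\eta_p^N(G_p)$. Dividing by its target gives
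$$
W=\prod_{p=0}^{L-1}\eta_p^N(g_p)=\nu_{L-1}(g_{L-1}),\qquad\text{where}\quad \nu_p(f)=\eta_p^N(f)\prod_{q<p}\eta_q^N(g_q).
$$
Put $Q_pf=g_{p-1}M_pf$. Then $\eta_{p-1}Q_p=\eta_p$ and $\bbE[\nu_p(f)|\mathscr F_{p-1}]=\nu_{p-1}(Q_pf)$. This gives the unbiasedness property \cite{delmoral}
\begin{equation}\label{eq:unbiased}
\bbE[\nu_p(f)]=\eta_p(f),\qquad\bbE[W]=1 .
\end{equation}
The telescoping estimate introduced in \cite{djlz} is, in this notation,
\begin{equation}\label{eq:tele}
\tilde\gamma=\nu_0(G_0)+\sum_{p=0}^{L-2}\frac{Z_p}{Z_0}\,\nu_p\big(G_p(G_{p+1}-1)\big).
\end{equation}

\subsection{Rearranged Hierarchy}\label{sec:rearr}

Given $V:E\to\bbR$, call $f$ \emph{$V$-increasing} if $V(u)\le V(v)$ implies $f(u)\le f(v)$. A hierarchy is \emph{ordered} if all the $G_p$ are $V$-increasing for one $V$. The main example is \emph{tempering}, where $\kappa_p=\kappa_0e^{\theta_pV}$ with $0=\theta_0\le\dots\le\theta_L$.

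Every hierarchy has an ordered version. Define
$$
\Phi_p(a)=K_{\eta_p}(g_p,a),\qquad\Phi_{p,q}=\Phi_{q-1}\circ\dots\circ\Phi_p ,
$$
with $\Phi_{p,p}$ the identity. Since $0<g_p<\infty$ and $\eta_p(g_p)=1$, these maps are concave increasing homeomorphisms of $[0,1]$. The \emph{rearranged hierarchy} consists of the laws $\eta_p^*$ on $(0,1)$ with distribution functions $\Phi_{0,p}$. By the chain rule, its weights are
$$
g_p^*=d\eta^*_{p+1}/d\eta_p^*=g_p^\downarrow\circ\Phi_{0,p},
$$
where $g_p^\downarrow$ is taken under $\eta_p$. They are all non-increasing, so this hierarchy is ordered. The function $\Phi_{0,p}$ is uniformly distributed under $\eta_p^*$. Hence $g_p^*$ has the same law under $\eta_p^*$ as $g_p$ has under $\eta_p$, and
$$
\chi_p:=\chi^2(\eta_L^*|\eta_p^*)=\int_0^1\Phi_{p,L}'(a)^2\,da-1 .
$$

\section{Theory}\label{sec:theory}

\subsection{Worst-Case Moments}

We record any known minorization as follows.

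\begin{hypA}\label{hyp:min}
The numbers $\rho_1,\dots,\rho_{L-1}\in[0,1]$ satisfy $M_p(u,\cdot)\ge\rho_p\eta_p$ for all $p$ and $u$.
\end{hypA}

With $\rho_p=0$ this is no restriction. The mixing assumption of \cite{djlz} implies (A\ref{hyp:min}) with the same constant. The \emph{lazy kernels} of a hierarchy are
$$
M_p(u,\cdot)=(1-\rho_p)\delta_u+\rho_p\eta_p .
$$
Let $W^*$ be the relative estimate for the rearranged hierarchy, run with its lazy kernels and the same particle numbers. Put $P_p=\prod_{q<p}(1-1/N_q)$. The next two theorems are proved in Appendices \ref{app:1} and \ref{app:2}.

\begin{theorem}\label{theo:main}
Assume (A\ref{hyp:min}).
\begin{enumerate}
\item[(i)] For every integer $k\ge1$, $\ \bbE[W^k]\le\bbE[(W^*)^k]$.
\item[(ii)] If the hierarchy is ordered, its own lazy kernels give equality in (i), and $\chi_p=\chi^2(\eta_L|\eta_p)$.
\item[(iii)] Suppose that $E$ is standard Borel and that each $G_p$ has an atomless law under $\eta_p$. Then there are invariant kernels satisfying (A\ref{hyp:min}) for which $W$ and $W^*$ have the same law, for all particle numbers.
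\item[(iv)] If every $\rho_p=0$, then $\displaystyle\Var(W^*)=\sum_{p=0}^{L-1}\frac{P_p}{N_p}\,\chi_p$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ordered}
For an ordered hierarchy, the lazy kernels maximize every integer moment of $W$ among all invariant kernels satisfying (A\ref{hyp:min}). In particular \eqref{eq:intro} holds. If also $G_p\ge1$ for $p\ge1$, they maximize every integer moment of $\tilde\gamma$.
\end{corollary}

Lazy kernels have served as an artificial test case, for instance in \cite[Section 3.4]{dc}. For tempering they are the exact worst case at a given minorization constant.

One may ask whether powers can be replaced by arbitrary convex functions, since the convex order controls the efficiency of pseudo-marginal chains \cite{av}. This is possible with one particle, but not with two.

\begin{theorem}\label{theo:limits}
\leavevmode
\begin{enumerate}
\item[(i)] Assume (A\ref{hyp:min}) and let every $N_p=1$. Then $\bbE[\phi(W)]\le\bbE[\phi(W^*)]$ for every convex $\phi:(0,\infty)\to\bbR$.
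\item[(ii)] Let $r<2$ be real and $\phi''(z)=z^{r-2}$. Take $L=2$ and $N_0=N_1=2$. There are a tempering hierarchy on three points and a reversible $M_1$ for which $\bbE[\phi(W)]$ is strictly larger than with the identity kernel.
\item[(iii)] Let $E$ be finite, $du$ counting measure, and the hierarchy not ordered. Then there are $N_0\ge\dots\ge N_{L-1}$ and reversible kernels for which $\Var(W)$ is strictly larger than with identity kernels.
\end{enumerate}
\end{theorem}

Annealed importance sampling \cite{neal} averages independent one-particle estimates, and such averaging preserves the convex order. By (i), along a tempering path it is never worse, for any convex loss, than importance sampling from $\eta_0$ with the same number of independent draws. Part (ii) covers $z^r$ for $1<r<2$, as well as $z\log z$ and $-\log z$. Part (iii) and Corollary \ref{cor:ordered} show that, on a finite space, moves can never increase the variance if and only if the hierarchy is ordered.

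\begin{rem}
We do not know whether Theorem \ref{theo:main}(i) holds for non-integer $k>2$. Nothing is claimed for adaptive samplers or other resampling schemes.
\end{rem}

\begin{rem}
The proof of Theorem \ref{theo:main}(i) uses invariance of $M_p$ only through $\eta_{p-1}Q_p=\eta_p$. It therefore applies to any particle filter with positive integrable potentials, with $\eta_p$ the prediction filter and $g_p=G_p/\eta_p(G_p)$.
\end{rem}

\subsection{Relative Variance Bounds}

Theorem \ref{theo:main} determines exactly which $L^r$ norms can replace the supremum norms in \eqref{eq:source}. The proof is in Appendix \ref{app:3}.

\begin{theorem}\label{theo:Lr}
Let $r_0,\dots,r_{L-1}\in(1,\infty]$ and $\omega_p=\|g_p-1\|_{r_p,p}$.
\begin{enumerate}
\item[(i)] If $\prod_p(1-1/r_p)\ge1/2$, then for all invariant kernels
$$
\Var(W)\le\sum_{p=0}^{L-1}\frac1{N_p}\Big(\prod_{q=p}^{L-1}(1+\omega_q)-1\Big)^2 .
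$$
\item[(ii)] If $\prod_p(1-1/r_p)<1/2$, there are tempering hierarchies with $\max_p\omega_p$ arbitrarily small such that $\Var(W)=\infty$ for all particle numbers and all lazy kernels with every $\rho_p<1$.
\end{enumerate}
\end{theorem}

Thus no fixed number of moments of the weights suffices for all $L$, even for uniformly ergodic kernels. On the other hand $r_p=(p+2)^2$ always suffices, because $\prod_{n\ge2}(1-n^{-2})=1/2$.

Minorization often fails on non-compact spaces. The following assumption is suited to them.

\begin{hypA}\label{hyp:hyper}
There are $\sigma_p\ge0$ and $\lambda_p\in[0,1]$ such that, for all $p$, $1\le r<\infty$ and $f\ge0$,
$$
\|g_p\|_{r,p}\le e^{(r-1)\sigma_p^2/2},\qquad\|M_pf\|_{r,p}\le\|f\|_{1+\lambda_p^2(r-1),\,p}.
$$
\end{hypA}

Every invariant kernel satisfies the second inequality with $\lambda_p=1$. The \emph{Gaussian sampler} has targets $\mathcal N(m_p,1)$ on $\bbR$, with $m_p=\sum_{q<p}\sigma_q$, and kernels
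$$
M_p^\circ(u,\cdot)=\mathcal N\big(m_p+\lambda_p(u-m_p),\,1-\lambda_p^2\big).
$$
It satisfies (A\ref{hyp:hyper}), the second inequality being Nelson's theorem \cite[Chapter 5]{bgl}. Denote its relative estimate by $W^\circ$, and put
$$
c_{L-1}=\sigma_{L-1},\qquad c_{p-1}=\sigma_{p-1}+\lambda_pc_p .
$$
The next result, proved in Appendix \ref{app:4}, shows that this is the worst sampler under (A\ref{hyp:hyper}).

\begin{theorem}\label{theo:gauss}
Assume (A\ref{hyp:hyper}). For every integer $k\ge2$,
$$
\bbE[W^k]\le\bbE[(W^\circ)^k]\le\prod_{p=0}^{L-1}\Big(1+\frac{e^{k(k-1)c_p^2/2}-1}{N_p}\Big).
$$
For $k=2$ the second inequality is sharp to first order in the $1/N_p$:
$$
\Var(W^\circ)\ge\sum_{p=0}^{L-1}\frac{e^{c_p^2}-1}{N_p}\prod_{q=p+1}^{L-1}\Big(1-\frac1{N_q}\Big).
$$
\end{theorem}

For $k=2$ and $\lambda_p=0$, the product has the form of the second moment under perfect mixing, which is used as a performance model in \cite{syed}. Replacing $\sigma_p$ by $c_p$ turns it into a bound for imperfect kernels.

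\subsection{Cost Analysis}

Now let the hierarchy be infinite, with accuracy parameters $h_p=2^{-p}$ and $Z_p\to Z_\infty\in(0,\infty)$.

\begin{hypA}\label{hyp:cost}
There are $\alpha,\beta,\zeta,C>0$ and $r_p\in(1,\infty]$ with $\prod_{p\ge0}(1-1/r_p)\ge1/2$ such that, for all $p$,
$$
|Z_p/Z_\infty-1|\le Ch_p^\alpha,\qquad\|g_p-1\|_{r_p,p}^2\le Ch_p^\beta ,
$$
and generating and weighting one particle at level $p$ costs at most $Ch_p^{-\zeta}$.
\end{hypA}

\begin{corollary}\label{cor:cost}
Assume (A\ref{hyp:cost}) and $2\alpha\ge\min\{\beta,\zeta\}$. There is a $C'<\infty$ with the following property. For each $\varepsilon\in(0,1/2)$ one can choose $L$ and $N_0\ge\dots\ge N_{L-1}$ so that, for any invariant kernels, the standard estimate has relative mean square error at most $C'\varepsilon^2$ for $Z_\infty/Z_0$, and
$$
{\rm COST}\le C'\begin{cases}
\varepsilon^{-2},&\beta>\zeta,\\
\varepsilon^{-2}|\log\varepsilon|^2,&\beta=\zeta,\\
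\varepsilon^{-2-(\zeta-\beta)/\alpha},&\beta<\zeta.
\end{cases}
$$
\end{corollary}

\begin{proof}
The $\omega_p$ decay geometrically, so Theorem \ref{theo:Lr}(i) gives $\Var(W)\le C\sum_{p<L}h_p^\beta/N_p$ with $C$ independent of $L$. We use the allocation of \cite{giles}. Take the least $L$ with $h_L^\alpha\le\varepsilon$, and set
$$
B=\sum_{p<L}h_p^{(\beta-\zeta)/2},\qquad N_p=\big\lceil\varepsilon^{-2}Bh_p^{(\beta+\zeta)/2}\big\rceil .
$$
The squared bias and the variance are then $\mathcal O(\varepsilon^2)$, and the cost is $\mathcal O(\varepsilon^{-2}B^2+\varepsilon^{-\zeta/\alpha})$. The first term has the stated order. The second has no larger order, since $2\alpha\ge\min\{\beta,\zeta\}$.
\end{proof}

These costs are smaller by a factor $|\log\varepsilon|$ than those of \cite{djlz}. The canonical rate is known for a different estimator, built from independent samplers, under boundedness and mixing assumptions \cite{jlwy}. Corollary \ref{cor:cost} needs neither assumption.

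\section{Examples}\label{sec:ex}

\subsection{An Inverse Problem with a Gaussian Prior}

Let $du=\mu$ be the standard Gaussian law on $\bbR^d$ and
$$
\kappa_p(u)=\exp(-|y-A_pu|^2/2),\qquad\|A_p-A_\infty\|\le\tau h_p^\alpha,\quad\tau\le1 .
$$
This describes, for example, the recovery of a parametrized source term in an elliptic equation. Piecewise linear finite elements in one space dimension give $\alpha=\zeta=1$, and $\tau$ is small when the coarsest mesh is fine. The weights are exponentials of quadratics and are in general unbounded.

We verify (A\ref{hyp:cost}), with constants depending only on $d$, $y$ and $A_\infty$. Put $X=1+|u|^2$. Then $|\log\kappa_p-\log\kappa_\infty|\le C\tau h_p^\alpha X$. Also $\kappa_p\le1$, and $Z_p\ge1/C$ by Jensen's inequality. It follows that
$$
\eta_p\le C\mu,\qquad|Z_p/Z_\infty-1|\le\epsilon_p,\qquad|\log g_p|\le\epsilon_pX,
$$
where $\epsilon_p=C\tau h_p^\alpha$. Since $\mu(e^{X/4})<\infty$, we have $\|X\|_{L^{2r}(\mu)}\le Cr$. When $8r\epsilon_p\le1$, the Cauchy--Schwarz inequality gives
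$$
\|g_p-1\|_{r,p}\le C\epsilon_p\|X\|_{L^{2r}(\mu)}\|e^{\epsilon_pX}\|_{L^{2r}(\mu)}\le Cr\epsilon_p .
$$
For small $\tau$ this applies with $r=(p+2)^2$ at every level, so any $\beta<2\alpha$ is allowed. If $2\alpha>\zeta$, the cost is $\mathcal O(\varepsilon^{-2})$ with one Metropolis step per level, however badly the proposal is tuned.

\subsection{Langevin Kernels}

Let the $\eta_p$ have smooth densities on $\bbR^d$ and satisfy the logarithmic Sobolev inequality $\operatorname{Ent}_{\eta_p}(f^2)\le(2/m)\,\eta_p(|\nabla f|^2)$. Suppose that $\log G_p$ is $\ell_p$-Lipschitz. Let $M_p$ run the diffusion with generator $\Delta+\nabla\log\kappa_p\cdot\nabla$ for a time $t_p$. Herbst's argument \cite[Chapter 5]{bgl} gives
$$
\frac d{dr}\log\|g_p\|_{r,p}=\frac{\operatorname{Ent}_{\eta_p}(g_p^r)}{r^2\eta_p(g_p^r)}\le\frac{\ell_p^2}{2m}.
$$
Gross's theorem, in the same chapter, gives $\|M_pf\|_{r,p}\le\|f\|_{s,p}$ when $r-1=e^{2mt_p}(s-1)$. So (A\ref{hyp:hyper}) holds with $\sigma_p=\ell_p/\sqrt m$ and $\lambda_p=e^{-mt_p}$. After a change of scale the Gaussian sampler belongs to this class. It is therefore the worst member of the class, over all dimensions.

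For instance, suppose that $\lambda_p\le\lambda<1$ and $\sigma_p\le1-\lambda$. Then $c_p\le1$, and $N_p\ge2L\varepsilon^{-2}$ gives $\Var(W)\le e^{\varepsilon^2}-1$. The diffusion time per level need not grow with $L$, $N_p$ or $1/\varepsilon$.

\appendix

\section{Notations and a Transfer Lemma}

Let $\pi$ denote a partition of $\{1,\dots,k\}$, with $|\pi|$ blocks. Let
$$
w_p(\pi)=N_p(N_p-1)\cdots(N_p-|\pi|+1)/N_p^k
$$
be the probability that $k$ independent uniform indices in $\{1,\dots,N_p\}$ induce $\pi$. For $f_1,\dots,f_k\ge0$ and a block $B$, put $f_B=\prod_{j\in B}f_j$.

We have $\nu_p=\nu_{p-1}(Q_p1)\,\eta_p^N$, and the particles at level $p$ are conditionally i.i.d.\ with law $\nu_{p-1}Q_p/\nu_{p-1}(Q_p1)$. Expanding the product of $k$ empirical means and grouping equal indices gives, for $p\ge1$,
\begin{equation}\label{eq:expand}
\bbE\Big[\prod_{j=1}^k\nu_p(f_j)\Big|\mathscr F_{p-1}\Big]=\sum_\pi w_p(\pi)\,\nu_{p-1}(Q_p1)^{k-|\pi|}\prod_{B\in\pi}\nu_{p-1}(Q_pf_B).
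\end{equation}
In the same way,
\begin{equation}\label{eq:expand0}
\bbE\Big[\prod_{j=1}^k\nu_0(f_j)\Big]=\sum_\pi w_0(\pi)\prod_{B\in\pi}\eta_0(f_B).
\end{equation}

\begin{lemma}\label{lem:transfer}
Consider two samplers with the same particle numbers, the second marked by stars. For $0\le p<L$, let $\preceq_p$ be a relation between non-negative functions on $E$ and on $E^*$ such that:
\begin{enumerate}
\item[(a)] $1\preceq_p1$, and if $f_1\preceq_pf_1^*$ and $f_2\preceq_pf_2^*$, then $f_1f_2\preceq_pf_1^*f_2^*$;
\item[(b)] if $p\ge1$ and $f\preceq_pf^*$, then $Q_pf\preceq_{p-1}Q_p^*f^*$;
\item[(c)] if $f\preceq_0f^*$, then $\eta_0(f)\le\eta_0^*(f^*)$.
\end{enumerate}
Then $\bbE[\prod_{j=1}^k\nu_{p_j}(f_j)]\le\bbE[\prod_{j=1}^k\nu^*_{p_j}(f_j^*)]$ whenever $f_j\preceq_{p_j}f_j^*$ for all $j$.
\end{lemma}

\begin{proof}
We use induction on $n=\max_jp_j$. For $n=0$, apply \eqref{eq:expand0}, (a) and (c). For $n\ge1$, condition on $\mathscr F_{n-1}$ and apply \eqref{eq:expand} to the factors with $p_j=n$. Each side becomes a linear combination of expectations of products at levels below $n$, with the same non-negative coefficients. By (a) and (b), corresponding functions in these products are related. The induction hypothesis applies term by term.
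\end{proof}

\section{Proofs for Theorem \ref{theo:main}}\label{app:1}

For a fixed $V$, a \emph{threshold test} has the form $1_{\{V>v\}}+\theta1_{\{V=v\}}$, with $v\in[-\infty,\infty]$ and $\theta\in[0,1]$. Under any probability measure $\mu$, every $a\in[0,1]$ is the mean of some threshold test. Any two threshold tests are comparable pointwise. If $f$ is $V$-increasing, each $1_{\{f>x\}}$ is a threshold test. Writing $f=\int_0^\infty1_{\{f>x\}}dx$, we obtain
\begin{align}
\mu(\psi f)&=K_\mu(f,\mu(\psi)),\label{eq:thr1}\\
\mu(\psi f_1f_2)&=\int_0^\infty\!\!\int_0^\infty\min\{\mu(\psi),\mu(f_1>x),\mu(f_2>y)\}\,dx\,dy\label{eq:thr2}
\end{align}
for a threshold test $\psi$ and non-negative $V$-increasing $f,f_1,f_2$. For an arbitrary test and arbitrary $f_1,f_2\ge0$, the same argument gives \eqref{eq:thr2} with $\le$.

\begin{prop}\label{prop:order}
Let the first sampler satisfy (A\ref{hyp:min}). Let the second be ordered by $V$ and have lazy kernels with the same $\rho_p$. Suppose that $g_p$ under $\eta_p$ and $g_p^*$ under $\eta_p^*$ have the same law, for each $p$. Write $f\preceq_pf^*$ if $f^*$ is $V$-increasing and
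$$
K_{\eta_p}(f,a)\le K_{\eta_p^*}(f^*,a)\quad\text{for all }a\in[0,1].
$$
Then these relations satisfy (a)--(c) of Lemma \ref{lem:transfer}.
\end{prop}

\begin{proof}
Taking $a=1$ shows that $f\preceq_pf^*$ implies $\eta_p(f)\le\eta_p^*(f^*)$, which includes (c). Clearly $1\preceq_p1$. Non-negative $V$-increasing functions are closed under products. They are also closed under $Q_p^*$, because the kernel is lazy and $g_{p-1}^*$ is $V$-increasing. It remains to prove the inequalities in (a) and (b).

\medskip\noindent\textbf{Products.}
Write $\mu=\eta_p$ and $\mu^*=\eta_p^*$. Let $\psi$ be a test with $\mu(\psi)\le a$, and $\psi^*$ a threshold test with $\mu^*(\psi^*)=a$. Then
\begin{align*}
\mu(\psi f_1f_2)&\le\iint\min\{a,\mu(f_1>x),\mu(f_2>y)\}\,dx\,dy\\
&\le\iint\min\{a,\mu^*(f_1^*>x),\mu(f_2>y)\}\,dx\,dy\\
&\le\iint\min\{a,\mu^*(f_1^*>x),\mu^*(f_2^*>y)\}\,dx\,dy=\mu^*(\psi^*f_1^*f_2^*).
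\end{align*}
For the second line, fix $y$ and note that the integral over $x$ in the first line is $K_\mu(f_1,\min\{a,\mu(f_2>y)\})$. The third line follows in the same way with $x$ fixed. The last expression equals $K_{\mu^*}(f_1^*f_2^*,a)$ by \eqref{eq:thr1}. Taking the supremum over $\psi$ proves (a).

\medskip\noindent\textbf{Reweighting and mutation.}
Write $M_p=\rho_p\eta_p+(1-\rho_p)R_p$, where $R_p$ is a Markov kernel. If $\rho_p=1$, take $R_p=\eta_p$. From $\eta_{p-1}Q_p=\eta_p$ we get $\eta_{p-1}(g_{p-1}R_pf)=\eta_p(f)$ for all $f\ge0$.

Let $\psi$ be a test with $\eta_{p-1}(\psi)\le a$, and $\psi^*$ a threshold test with $\eta_{p-1}^*(\psi^*)=a$. Put $b=\Phi_{p-1}(a)$. By \eqref{eq:K}, \eqref{eq:thr1} and the equality of the weight laws,
$$
\eta_{p-1}(\psi g_{p-1})\le b=\eta^*_{p-1}(\psi^*g_{p-1}^*)=\eta_p^*(\psi^*).
$$
The measure $f\mapsto\eta_{p-1}(\psi g_{p-1}R_pf)$ is at most $\eta_p$ and has mass at most $b$. Its density with respect to $\eta_p$ is therefore a test of mean at most $b$. If $f\preceq_pf^*$, it follows that
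\begin{align*}
\eta_{p-1}(\psi Q_pf)&\le\rho_pb\,\eta_p(f)+(1-\rho_p)K_{\eta_p}(f,b)\\
&\le\rho_pb\,\eta_p^*(f^*)+(1-\rho_p)\,\eta_p^*(\psi^*f^*)\\
&=\eta_p^*(\psi^*M_p^*f^*)=\eta_{p-1}^*(\psi^*Q_p^*f^*)=K_{\eta^*_{p-1}}(Q_p^*f^*,a).
\end{align*}
Here \eqref{eq:thr1} was used for the same test $\psi^*$, first under $\eta_p^*$ and then under $\eta_{p-1}^*$. Taking the supremum over $\psi$ proves (b).
\end{proof}

\begin{lemma}\label{lem:compose}
In an ordered hierarchy, $K_{\eta_p}(d\eta_q/d\eta_p,a)=\Phi_{p,q}(a)$ for $p\le q$.
\end{lemma}

\begin{proof}
Take a threshold test with $\eta_p(\psi)=a$. By \eqref{eq:thr1}, $\eta_{j+1}(\psi)=\Phi_j(\eta_j(\psi))$ for every $j$, so $\eta_q(\psi)=\Phi_{p,q}(a)$. Now apply \eqref{eq:thr1} to the $V$-increasing function $d\eta_q/d\eta_p$.
\end{proof}

\begin{lemma}\label{lem:frozen}
In any hierarchy, if $M_1,\dots,M_p$ are identity kernels and $f_1,f_2\ge0$, then
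$$
\bbE[\nu_p(f_1)\nu_p(f_2)]=\sum_{q=0}^p\frac{P_q}{N_q}\,\eta_q\Big(\Big(\frac{d\eta_p}{d\eta_q}\Big)^2f_1f_2\Big)+P_{p+1}\,\eta_p(f_1)\eta_p(f_2).
$$
\end{lemma}

\begin{proof}
For $p=0$ this is \eqref{eq:expand0}. For $p\ge1$ and $g=g_{p-1}$, by \eqref{eq:expand} the left side is
$$
(1-1/N_p)\,\bbE[\nu_{p-1}(gf_1)\nu_{p-1}(gf_2)]+(1/N_p)\,\bbE[\nu_{p-1}(gf_1f_2)\nu_{p-1}(g)].
$$
Apply the formula at level $p-1$ to both terms. Both pairs of functions have product $g^2f_1f_2$, which yields the terms with $q<p$. What remains is
$$
P_p\big\{(1-1/N_p)\,\eta_p(f_1)\eta_p(f_2)+\eta_p(f_1f_2)/N_p\big\},
$$
which yields the other two terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
(i) Apply Proposition \ref{prop:order} with the rearranged hierarchy, and then Lemma \ref{lem:transfer} with every $p_j=L-1$, $f_j=g_{L-1}$ and $f_j^*=g_{L-1}^*$.

(ii) Both samplers are now ordered and lazy, so the argument for (i) also applies with their roles exchanged. By Lemma \ref{lem:compose}, the decreasing rearrangement of $d\eta_L/d\eta_p$ under $\eta_p$ is $\Phi_{p,L}'$. This identifies $\chi_p$.

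(iii) Let $F_p(u)=\eta_p(\{v:g_p(v)>g_p(u)\})$. Since the law of $g_p$ is atomless, $F_p$ is uniform under $\eta_p$, and $g_p=g_p^\downarrow\circ F_p$ almost everywhere. Put $\xi_p=\Phi_{0,p}^{-1}\circ F_p$, modified on a null set so that it takes values in $(0,1)$. Then $\xi_p$ has law $\eta_p^*$ under $\eta_p$, and $g_p=g_p^*\circ\xi_p$ almost everywhere. Consequently $\xi_p$ has law $\eta_{p+1}^*$ under $\eta_{p+1}$.

Let $D_p(a,\cdot)$ be a regular conditional distribution of $\eta_p$ given $\xi_p=a$, and define
$$
M_p(u,\cdot)=\rho_p\eta_p+(1-\rho_p)D_p(\xi_{p-1}(u),\cdot).
$$
This kernel satisfies (A\ref{hyp:min}). It leaves $\eta_p$ invariant, because $\xi_{p-1}$ and $\xi_p$ have the same law under $\eta_p$. For almost every $u$, its image under $\xi_p$ is $\rho_p\eta_p^*+(1-\rho_p)\delta_{\xi_{p-1}(u)}$.

The $\eta_p$ have the same null sets. The particles almost surely avoid any such set, by \eqref{eq:unbiased} and $\nu_p(1)>0$. Hence the variables $\xi_p(U_p^i)$ evolve as the particles of the rearranged sampler, and they carry the same weights as the $U_p^i$.

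(iv) Apply Lemma \ref{lem:frozen} to the rearranged hierarchy, with $p=L-1$ and $f_1=f_2=g_{L-1}^*$. This gives $\bbE[(W^*)^2]=\sum_q(P_q/N_q)(1+\chi_q)+P_L$. Finally, $\sum_qP_q/N_q+P_L=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ordered}]
The statements about $W$ follow from (i), (ii) and (iv). For $\tilde\gamma$, use Proposition \ref{prop:order} with the same hierarchy on both sides. The functions in \eqref{eq:tele} are non-negative and $V$-increasing, so each is related to itself. Expand $\tilde\gamma^k$ and apply Lemma \ref{lem:transfer}.
\end{proof}

\section{Proofs for Theorem \ref{theo:limits}}\label{app:2}

\begin{proof}[Proof of (i)]
Write $M_p=\rho_p\eta_p+(1-\rho_p)R_p$ as before. Select the component at each level by an independent coin, and use the same coins in the rearranged sampler. Condition on the coins. The levels split into blocks $\{p,\dots,q-1\}$, each of which begins with a fresh draw from $\eta_p$ and continues with the invariant kernels $R_j$. The products of the weights over different blocks are independent and have mean one.

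Fix a block and put $W_s=\prod_{j=p}^{s-1}g_j(U_j)$ for $p\le s\le q$. Let $\psi$ be a $[0,1]$-valued random variable with $\bbE[\psi]\le a$, and set $a_s=\bbE[\psi W_s]$. For $s<q$, by \eqref{eq:unbiased}, the measure $f\mapsto\bbE[\psi W_sf(U_s)]$ is at most $\eta_s$. Its density is a test of mean $a_s$. Taking $f=g_s$ gives $a_{s+1}\le\Phi_s(a_s)$. Therefore $K(W_q,a)\le\Phi_{p,q}(a)$, where $K$ is computed under the law of the block. By Lemma \ref{lem:compose}, the rearranged block has $K(W_q^*,a)=\Phi_{p,q}(a)$.

For $x\ge0$ we have $\bbE[(W_q-x)_+]=\sup_a\{K(W_q,a)-xa\}$, and likewise for $W_q^*$. Hence $\bbE[(W_q-x)_+]\le\bbE[(W_q^*-x)_+]$. As the means are equal, $W_q$ is below $W_q^*$ in the convex order. Since $z\mapsto\phi(cz)$ is convex for each $c>0$, the independent blocks can be replaced one at a time. Averaging over the coins completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
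Let $E=\{0,1,2\}$, $0<a_1<a_2<1$ and $b_i=a_i^m$, where $m>0$. Set
$$
G_0(0)=G_1(0)=1,\qquad G_0(i)=a_i,\quad G_1(i)=b_i,\quad\eta_0(\{i\})=\epsilon/a_i\quad(i=1,2).
$$
Since $G_1=G_0^m$, this is a tempering hierarchy. The points $1$ and $2$ have equal mass under $\eta_1$, so the kernel that swaps them and fixes $0$ is reversible.

Rescaling the argument of $\phi$ multiplies it by a positive constant and adds an affine function. We may therefore replace $W$ by $Y=\eta_0^N(G_0)\eta_1^N(G_1)$. Suppose that one initial particle is at $0$ and the other is at $i\ne0$. The conditional mean of $\phi(Y)$ is then $a_iD(a_i,b_i)$ without the swap and $a_iD(a_i,b_{3-i})$ with it, where
$$
aD(a,b)=w^2\phi(Sb)+2w(1-w)\phi(Sc)+(1-w)^2\phi(S),
$$
and $S=(1+a)/2$, $w=a/(1+a)$, $c=(1+b)/2$. This initial configuration has probability $2\epsilon/a_i+\mathcal O(\epsilon^2)$. The swap has no effect if both particles start at $0$, and the other configurations have probability $\mathcal O(\epsilon^2)$. So the swap changes $\bbE[\phi(Y)]$ by
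\begin{equation}\label{eq:swap}
-2\epsilon\int_{a_1}^{a_2}\!\!\int_{b_1}^{b_2}\partial_a\partial_bD\,db\,da+\mathcal O(\epsilon^2).
\end{equation}
Using $wS=a/2$, we find $2\partial_bD=w\phi'(Sb)+(1-w)\phi'(Sc)$, and then
$$
\partial_a\partial_bD=\frac{S^{r-1}}{2(1+a)^2}\Big(ab^{r-1}+c^{r-1}-\int_b^cz^{r-2}\,dz\Big).
$$
As $b\downarrow0$, the quantity $c^{r-1}-\int_b^cz^{r-2}dz$ tends to $2^{1-r}(r-2)/(r-1)<0$ if $1<r<2$, and to $-\infty$ if $r\le1$. Choose $b_1$ and then $a_1$ so small that $\partial_a\partial_bD(a_1,b_1)<0$. Define $m$ by $b_1=a_1^m$ and take $a_2$ close to $a_1$. Then \eqref{eq:swap} is positive for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of (iii)]
There are $x,y\in E$ such that the differences $g_q(x)-g_q(y)$, $0\le q<L$, take both strict signs. Otherwise $V=\sum_qg_q$ would order the hierarchy. Label $x,y$ so that the last non-zero difference is positive, and let $p-1$ be the index of the last negative one. With $H=g_p\cdots g_{L-1}$, we have $g_{p-1}(x)<g_{p-1}(y)$ and $H(x)>H(y)$.

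Take $N_q=n$ for $q<p-1$ and $N_q=1$ for $q\ge p-1$. Let all kernels other than $M_p$ be the identity. Then $\bbE[W^2]=\bbE[\nu_{p-1}(1)\,\nu_{p-1}(g_{p-1}^2M_p(H^2))]$. By Lemma \ref{lem:frozen}, this tends to $\eta_p(g_{p-1}M_p(H^2))$ as $n\to\infty$.

For small $\epsilon>0$, let $M_p$ move $x$ to $y$ with probability $\epsilon/\eta_p(\{x\})$, move $y$ to $x$ with probability $\epsilon/\eta_p(\{y\})$, and otherwise stay put. This kernel is reversible. Compared with the identity, it changes the limit by
$$
\epsilon\,\big(g_{p-1}(y)-g_{p-1}(x)\big)\big(H(x)^2-H(y)^2\big)>0 .
$$
Any sufficiently large $n$ proves the claim.
\end{proof}

\section{Proofs for Theorem \ref{theo:Lr}}\label{app:3}

\begin{lemma}\label{lem:holder}
Let $r,s,t\in[1,\infty]$ satisfy $1-1/s=(1-1/r)(1-1/t)$. For $f\ge0$,
$$
\|g_pf\|_{s,p}\le\|g_p\|_{r,p}^{1-1/t}\,\|f\|_{t,p+1}.
$$
\end{lemma}

\begin{proof}
We have $1/s=(1-1/t)/r+1/t$. Apply H\"older's inequality to the product of $g_p^{1-1/t}$ and $g_p^{1/t}f$.
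\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:Lr}]
(i) By Theorem \ref{theo:main}, $\Var(W)\le\sum_p\chi_p/N_p$. The rearranged hierarchy has the same $\omega_p$ as the original one, and
$$
\frac{d\eta_L^*}{d\eta_p^*}-1=\sum_{q=p}^{L-1}g_p^*\cdots g_{q-1}^*(g_q^*-1).
$$
Apply Lemma \ref{lem:holder} repeatedly in that hierarchy, starting from $|g_q^*-1|$ and using $1\le\|g_j^*\|_{L^{r_j}(\eta_j^*)}\le1+\omega_j$. The $q$th term has $L^s(\eta_p^*)$ norm at most $\omega_q\prod_{j=p}^{q-1}(1+\omega_j)$, where $1-1/s=\prod_{j=p}^q(1-1/r_j)\ge1/2$. Thus $s\ge2$, and
$$
\sqrt{\chi_p}\le\sum_{q=p}^{L-1}\omega_q\prod_{j=p}^{q-1}(1+\omega_j)=\prod_{q=p}^{L-1}(1+\omega_q)-1 .
$$

(ii) Choose $s_p\in(1-1/r_p,1)$ when $r_p<\infty$, and $s_p=1$ otherwise, such that $\prod_ps_p<1/2$. Put $b_p=\prod_{q<p}s_q$. On $E=[0,\infty)$, let the dominating measure be a unit mass at $0$ plus $\tau$ times Lebesgue measure, and let $\kappa_p(u)=e^{-b_pu}$. This is a tempering hierarchy with $Z_p=1+\tau/b_p$.

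If $r_p=\infty$, then $\omega_p=0$. Otherwise $|g_p(u)-1|\le e^{(1-s_p)b_pu}$, so
$$
\omega_p^{r_p}\le|Z_p/Z_{p+1}-1|^{r_p}+\tau\int_0^\infty e^{(r_p(1-s_p)-1)b_px}\,dx .
$$
The integral is finite, and hence $\omega_p\to0$ as $\tau\to0$. On the other hand $2b_L<b_0$, so $\chi^2(\eta_L|\eta_0)=\infty$ for every $\tau>0$. With lazy kernels,
$$
\bbE[W|\mathscr F_0]=\eta_0^N(Q_1\cdots Q_{L-1}g_{L-1})\ge\frac1{N_0}\frac{d\eta_L}{d\eta_0}(U_0^1)\prod_{p=1}^{L-1}(1-\rho_p).
$$
Jensen's inequality now gives $\bbE[W^2]=\infty$.
\end{proof}

\section{Proofs for Theorem \ref{theo:gauss}}\label{app:4}

For $x\ge0$, let $e_{p,x}(u)=\exp(x(u-m_p)-x^2/2)$. In the Gaussian sampler, $e_{p,x}$ has mean one at level $p$, the weight is $g_p^\circ=e_{p,\sigma_p}$, and direct calculation gives
\begin{equation}\label{eq:exp}
e_{p,x}\,e_{p,y}=e^{xy}e_{p,x+y},\qquad Q_p^\circ e_{p,x}=e_{p-1,\,\sigma_{p-1}+\lambda_px}.
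\end{equation}

\begin{prop}\label{prop:gauss}
Assume (A\ref{hyp:hyper}). For $A>0$ and $x\ge0$, write $f\preceq_pAe_{p,x}$ if
$$
\|f\|_{r,p}\le Ae^{(r-1)x^2/2}\quad\text{for all }1\le r<\infty .
$$
These relations satisfy (a)--(c) of Lemma \ref{lem:transfer}, with the Gaussian sampler as the second sampler.
\end{prop}

\begin{proof}
The case $r=1$ gives (c), and $1\preceq_pe_{p,0}=1$. By homogeneity we may take $A=1$. The defining bound is continuous and increasing in $x$. So we may assume that the parameters $x_1,x_2,y,\sigma$ below are positive, and obtain the other cases as limits.

For (a), let $f_i\preceq_pe_{p,x_i}$ and $x=x_1+x_2$. H\"older's inequality with exponents $rx/x_i$ gives
$$
\log\|f_1f_2\|_{r,p}\le\sum_{i=1}^2\Big(\frac{rx}{x_i}-1\Big)\frac{x_i^2}2=x_1x_2+\frac{(r-1)x^2}2 .
$$
By \eqref{eq:exp}, this says that $f_1f_2\preceq_pe_{p,x_1}e_{p,x_2}$.

For (b), let $f\preceq_pe_{p,x}$, $y=\lambda_px$ and $\sigma=\sigma_{p-1}$. By (A\ref{hyp:hyper}), $\|M_pf\|_{t,p}\le e^{(t-1)y^2/2}$ for all $t\ge1$. Given $s\ge1$, choose
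$$
t=1+(s-1)(\sigma+y)/y,\qquad r=s(\sigma+y)/\sigma .
$$
Then $1-1/s=(1-1/r)(1-1/t)$ and $(r-1)(1-1/t)=(s-1)(\sigma+y)/\sigma$. Lemma \ref{lem:holder} gives
$$
\log\|Q_pf\|_{s,p-1}\le(1-1/t)\frac{(r-1)\sigma^2}2+\frac{(t-1)y^2}2=\frac{(s-1)(\sigma+y)^2}2 .
$$
By \eqref{eq:exp}, this is (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:gauss}]
Since $g_{L-1}\preceq_{L-1}g_{L-1}^\circ$, Proposition \ref{prop:gauss} and Lemma \ref{lem:transfer} give the first inequality. From now on we work in the Gaussian sampler.

\medskip\noindent\textbf{Upper bound.}
Put $S_{-1}=1$ and
$$
S_p=\sup\Big\{\bbE\Big[\prod_{j=1}^k\nu_p(e_{p,x_j})\Big]:\ x_j\ge0,\ \sum_{j=1}^kx_j=kc_p\Big\}.
$$
Then $\bbE[(W^\circ)^k]\le S_{L-1}$. Fix admissible $x_1,\dots,x_k$, and let $T(\pi)$ be the sum of $x_ix_j$ over the pairs $i<j$ that lie in a common block of $\pi$. By \eqref{eq:exp}, the term of \eqref{eq:expand} indexed by $\pi$ is $w_p(\pi)e^{T(\pi)}$ times a product of $k$ factors $\nu_{p-1}(e_{p-1,y_j})$, where
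$$
\sum_jy_j=k\sigma_{p-1}+\lambda_pkc_p=kc_{p-1}.
$$
Using \eqref{eq:expand0} when $p=0$, we conclude that
$$
\bbE\Big[\prod_{j=1}^k\nu_p(e_{p,x_j})\Big]\le S_{p-1}\sum_\pi w_p(\pi)e^{T(\pi)} .
$$
Let $s=\sum_{i<j}x_ix_j$, so that $s\le k(k-1)c_p^2/2$. Under $w_p$, the variable $T$ lies in $[0,s]$ and has mean $s/N_p$. By convexity, the last sum is at most $1+(e^s-1)/N_p$. Taking the supremum and iterating over $p$ proves the second inequality.

\medskip\noindent\textbf{Lower bound.}
By induction, \eqref{eq:expand}, \eqref{eq:expand0} and \eqref{eq:exp} show that $\bbE[\nu_p(e_{p,x})\nu_p(e_{p,y})]\ge1$ for all $x,y\ge0$. Put $v_{-1}=1$ and $v_p=\bbE[\nu_p(e_{p,c_p})^2]$. The same identities then give
$$
v_p-1\ge\Big(1-\frac1{N_p}\Big)(v_{p-1}-1)+\frac{e^{c_p^2}-1}{N_p}.
$$
Since $\Var(W^\circ)=v_{L-1}-1$, iterating completes the proof.
\end{proof}

\end{document}
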